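# The volume of the solution set of the single-input dissipation inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least rank of the dissipation matrix is the rank of the transfer matrix. How large is the set of solutions of each higher rank, and what is the volume of the whole solution set? We answer this for regular problems on controllable single-input systems, measuring solutions of a given rank by their factors. For generic data, the answer is an explicit contour integral whose endpoints are determined by the optimal closed-loop poles. The volume of the set of Hermitian solutions is a polynomial in the real and imaginary parts of these poles. For real symmetric solutions it is piecewise elementary. Controllable singular problems with a transfer matrix of rank one reduce to this setting. With two inputs, the Hermitian volume need not be algebraic.

## 1. Introduction

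Consider the system and cost

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad \int_0^\infty\|y\|^2dt, \tag{1.1}$$

with $n$ states. Let $\mathcal K$ be the set of $K=K^*$ for which the dissipation matrix

$$F(K)=\begin{pmatrix}A^*K+KA+C^*C&KB+C^*D\\ B^*K+D^*C&D^*D\end{pmatrix} \tag{1.2}$$

is nonnegative definite. Answering a question of Willems [2], Schumacher [1] showed that the least rank of $F(K)$ on $\mathcal K$ equals the rank of $W(s)=C(sI-A)^{-1}B+D$. The optimal cost $K^+$ attains this rank. A solution of rank at most $p$ gives a factorization $F(K)=(C_K\ D_K)^*(C_K\ D_K)$ with $p$ rows, that is, an equivalent control problem with $p$ outputs. We ask how large the set of these problems is. For one value of $p$, this amounts to asking for the volume of $\mathcal K$.

We treat two cases together. In the *complex case*, the data may be real or complex and $K$ is Hermitian. In the *real case*, the data and $K$ are real. Unless stated otherwise, we assume that there is one input, that $(A,B)$ is controllable, and that $D\ne0$. We scale the input and the state so that

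$$D^*D=1,\qquad |\det(B\ AB\ \cdots\ A^{n-1}B)|=1. \tag{1.3}$$

Volume refers to the independent real coordinates on and above the diagonal.

As a sample of the answer, take $n=2$ in the complex case, and let $-\beta_j+\mathrm i\xi_j$ be the optimal closed-loop poles. Then $\mathcal K$ is a four-dimensional body bounded by a cubic hypersurface, and

$$\operatorname{vol}\mathcal K=\frac{16\pi}{9}\,\beta_1^3\beta_2^3\big((\xi_1-\xi_2)^2+\beta_1^2+\beta_2^2\big). \tag{1.4}$$

The set $\mathcal K$ is a Gram spectrahedron of a polynomial in one variable. Ranks and faces of such sets are studied in [3–5]. Volumes of spectrahedra are values of Riesz kernels, which are inverse Laplace transforms of powers of determinants [6,7]. These kernels are in general available as Gårding integrals or as integrals over the spectrahedron itself, and explicit volume formulas are called for in [7, Section 4]. We evaluate the kernel of the Hankel determinant of every size, and its analogue for a half-line. We know of no earlier evaluation of either for general $n$.

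Our integrals are of the type introduced by Dotsenko and Fateev [8]. Differential equations for such integrals, as in Lemma 5, are known [9,10]. Related integrals with negative even powers of the Vandermonde determinant occur in Calogero–Moser theory [11], and the operator in Lemma 8 is the simplest shift operator of that theory. What is new is that these integrals measure $\mathcal K$, together with the choice of contours and the resulting closed forms.

Section 2 defines the measure and rewrites it with $K^+$ as origin. Section 3 shows that it has the same differential equations and boundary behaviour as a contour integral. The theorems are in Section 4.

## 2. A measure for the solutions of each rank

Put $(\tau,d)=(1,2n)$ in the complex case and $(\tau,d)=(\frac12,n)$ in the real case. We write $\Delta(z)=\prod_{i<j}(z_j-z_i)$.

Choose coordinates $\eta_0,\dots,\eta_n$ for $(x,u)$ in which $x=(\eta_0,\dots,\eta_{n-1})$ and $Ax+Bu=(\eta_1,\dots,\eta_n)$. By (1.3), this changes neither $dK$ nor $\det F(K)$. Let $v_n(s)=(1,s,\dots,s^n)^T$. To a Hermitian, respectively real symmetric, matrix $F$ we attach a real polynomial $\varphi_F$ of degree at most $d$ by

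$$v_n(\mathrm i\omega)^*Fv_n(\mathrm i\omega)=\varphi_F(\omega),\quad\text{respectively}\quad\varphi_F(\omega^2). \tag{2.1}$$

For $F=F(K)$ the left side is $|\det(\mathrm i\omega I-A)|^2\|W(\mathrm i\omega)\|^2$. So $\varphi=\varphi_{F(K)}$ is monic and independent of $K$. We factor this expression as $|\chi(\mathrm i\omega)|^2$, where

$$\chi(s)=\prod_{j=1}^n(s+\lambda_j),\qquad \operatorname{Re}\lambda_j\ge0 .$$

We call the $-\lambda_j$ the optimal poles.

**Lemma 1.** *The map $K\mapsto F(K)$ is an affine bijection onto $\{F:\varphi_F=\varphi\}$, and $dF=(2\tau)^{-n}dK\,d\varphi$.*

**Proof.** We have $F(K)_{ij}=F(0)_{ij}+K_{i-1,j}+K_{i,j-1}$, with entries out of range read as zero. The coefficients of $\varphi_F$ are, up to powers of $\mathrm i$, the alternating sums along the antidiagonals of $F$.

Follow an antidiagonal from its upper end towards the diagonal. The relation between the entries of $K$ and $F$ is unit triangular, and at most one real coordinate of $F$ is left over. On an even antidiagonal this is the diagonal entry, which enters $\varphi_F$ with coefficient $1$. On each of the $n$ odd ones it is an imaginary part. This enters with coefficient $\pm2$ and is absent in the real case. ∎

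The next lemma shows that singular problems of rank one give the same sets, up to a linear map that preserves rank.

**Lemma 2.** *Let $(A,B)$ be controllable, with any number of inputs and any $D$, and let $\operatorname{rank}W=1$. There are an integer $n_0\le n$, a matrix $E$ of full row rank $n_0+1$, and a monic $\varphi$ as above of order $n_0$, such that*

$$\{F(K):K\in\mathcal K\}=\{E^*FE:F\ge0,\ \varphi_F=\varphi\}.$$

**Proof.** Use Brunovsky coordinates with indices $\kappa_j\ge 0$, and put $V=\operatorname{diag}(v_{\kappa_j})$. Applying the antidiagonal argument to each block shows that the matrices $F(K)$ are exactly those $H=H^*$ for which $V^*HV=V^*F(0)V$ on the imaginary axis.

Write $(C\ D)V=hw$. Here $w$ is a row of coprime polynomials, and $h$ is a polynomial column of some degree $n_0$ whose leading coefficient has norm one. Since $n_0+\deg w_j\le\kappa_j$, the identity $EV=v_{n_0}w$ defines a matrix $E$ of full row rank.

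If $F(K)=L^*L$, the rows of $LV$ are rational multiples of $w$, hence polynomial multiples. So $LV=h_Lw$ with $\|h_L\|=\|h\|$ on the axis. Therefore $\deg h_L=n_0$, and $L=L_0E$ where $L_0$ is the coefficient matrix of $h_L$. Let $\varphi$ correspond to $\|h\|^2$. This proves one inclusion, and reversing the steps proves the other. ∎

We use the Riesz distributions $\mu^N_p$ on Hermitian, respectively real symmetric, $N\times N$ matrices [12, Ch. VII]. They are tempered, supported on $\{F\ge0\}$, and entire in $p$. Their Laplace transform is $(\det Z)^{-\tau p}$. For $p>N-1$,

$$d\mu_p^N=\frac{(\det F)^{\tau(p-N+1)-1}}{M_N(p)}\,dF,\qquad M_N(p)=\pi^{\tau N(N-1)/2}\prod_{j=0}^{N-1}\Gamma(\tau(p-j)).$$

For a positive integer $p$, the measure $\mu^N_p$ is the image under $L\mapsto L^*L$ of $\pi^{-\tau pN}$ times Lebesgue measure on $p\times N$ matrices.

The map $F\mapsto\varphi_F$ is proper on $\{F\ge0\}$. Define $f_p$ to be the image of $\mu_p^{n+1}$ under this map. For integer $p$, then, $f_p(\varphi)$ is the normalized volume of the output matrices $(C_K\ D_K)$ with $p$ rows, per unit volume of $\varphi$. This is our measure of the solutions of rank at most $p$. It is homogeneous of degree $\tau p(n+1)-d-1$, so monic $\varphi$ suffice. For $p>n$, Lemma 1 gives

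$$\int_{\mathcal K}(\det F(K))^{\tau(p-n)-1}dK=(2\tau)^nM_{n+1}(p)f_p(\varphi). \tag{2.2}$$

The volume of $\mathcal K$ is the case $p=n+1/\tau$.

Suppose now that $p>n$, and that the $\lambda_j$ are distinct with positive real parts. Put $q=\tau(p-1)$. In the complex case, let $\Lambda=\prod_{i,j}(\lambda_i+\bar\lambda_j)$ and $\nu=\mu^n_{p-1}$. In the real case, let $\Lambda=\prod_{i\le j}(\lambda_i+\lambda_j)$, and let $\nu$ be the image of $\mu^n_{p-1}$ under $S\mapsto USU^*$. Here $U$ is block diagonal, with a block $1$ for each real $\lambda_j$ and a block $2^{-1/2}\left(\begin{smallmatrix}1&\mathrm i\\1&-\mathrm i\end{smallmatrix}\right)$ for each conjugate pair. Define

$$R_{ij}=\frac{2\sqrt{\operatorname{Re}\lambda_i\operatorname{Re}\lambda_j}}{\lambda_i+\bar\lambda_j},\qquad J(R)=\int\det\big(R_{ij}(1+S_{ij})\big)^{-2q}\,d\nu(S).$$

The matrix $R$ is the normalized Gram matrix of the functions $e^{-\lambda_jt}$ on $t>0$, so it is positive definite.

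**Lemma 3.** *Under these assumptions,*

$$f_p(\varphi)=\frac{|\Delta(\lambda)|^{2q}\prod_j(2\operatorname{Re}\lambda_j)^{2q}}{(2\tau\pi^\tau)^n\,\Gamma(\tau p)\,\Lambda}\,J(R). \tag{2.3}$$

*The function $J$ is real analytic on the positive definite matrices with unit diagonal. It is multiplicative over diagonal blocks of $R$, provided that in the real case conjugate pairs are kept together. A $1\times1$ block contributes $\Gamma(q)/\Gamma(2q)$. In the real case, an identity block on a conjugate pair contributes $2^{2q}\Gamma(2q)/\Gamma(4q)$.*

**Proof.** Let $g$ be the coefficient row of $\chi$, and let $K^+$ be the solution with $F(K^+)=g^*g$. Take $g\eta$ as the new input. The state matrix becomes a matrix $A_+$ with characteristic polynomial $\chi$, and

$$F(K^+-P)=\begin{pmatrix}-A_+^*P-PA_+&-PB\\-B^*P&1\end{pmatrix}.$$

If this is positive definite, then $P>0$ by Lyapunov's theorem. With $Y=P^{-1}$, its Schur complement is $PSP$, where

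$$-A_+Y-YA_+^*=BB^*+S. \tag{2.4}$$

Conversely, each $S>0$ gives exactly one $K$ with $F(K)>0$. We have

$$\det F(K)=\frac{\det S}{(\det Y)^{2}},\qquad dK=(\det Y)^{-2\tau(n-1)-2}dY,\qquad dY=\frac{dS}\Lambda .$$

Since $M_{n+1}(p)=\pi^{\tau n}\Gamma(\tau p)M_n(p-1)$, formula (2.2) becomes

$$(2\tau\pi^\tau)^n\Gamma(\tau p)\Lambda f_p(\varphi)=\int(\det Y)^{-2q}d\mu^n_{p-1}(S).$$

Choose $T$ with $T^{-1}A_+T=-\operatorname{diag}(\lambda_j)$ and $T^{-1}B=(1,\dots,1)^T$. Then $|\det T|=|\Delta(\lambda)|^{-1}$, and in the real case $TU$ is real. Substitute $S=TS'T^*$ and $Y=TY'T^*$. The measure becomes $|\det T|^{2q}d\nu(S')$, and $Y'_{ij}=(1+S'_{ij})/(\lambda_i+\bar\lambda_j)$. This gives (2.3).

Evaluating the Laplace transform at block diagonal matrices shows that the image of $\nu$ on the diagonal blocks is a product measure. This proves multiplicativity. A $1\times1$ block has density $s^{q-1}/\Gamma(q)$. On a conjugate pair, the two diagonal entries are equal and have density $2^{2q}s^{2q-1}/\Gamma(2q)$. Beta integrals now give the stated values.

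In particular, the measure $\prod_j(1+S_{jj})^{-2q}d\nu$ is finite. The function $J(R)$ is the integral of $\det(R_{ij}Q_{ij})^{-2q}$ against this measure, where $Q$ is the matrix $(1+S_{ij})$ scaled to have unit diagonal. These $Q$ lie in a compact set, and $(R_{ij}Q_{ij})\ge\lambda_{\min}(R)I$ by the Schur product theorem. Analyticity follows. ∎

## 3. Differential equations and boundary behaviour

Put $k=p-2$. Let $\gamma=0$ in the complex case and $\gamma=p/2$ in the real case. We attach $l$ disjoint paths to each *generic* monic $\varphi$, as follows. Roots are counted with multiplicity.

* **Complex case.** Generic means that there are no real roots, and that the roots in the upper half plane have distinct real parts. The paths are the $l=n$ segments from $\xi_j-\mathrm i\beta_j$ to $\xi_j+\mathrm i\beta_j$, $\beta_j>0$, joining conjugate roots.
* **Real case.** Generic means that there are no roots in $[0,\infty)$, and that the roots in the closed upper half plane have distinct moduli. For each nonreal pair $\rho e^{\pm\mathrm i\theta}$, $0<\theta<\pi$, take the arc $\rho e^{\mathrm it}$, $-\theta\le t\le\theta$. For the first, third, fifth, … negative root $-\rho$, counted from the origin, take the same arc with $\theta=\pi$. There are $l=\lceil n/2\rceil$ paths.

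For $\operatorname{Re}p>1$ define

$$I_p(\varphi)=\frac{1}{\Gamma(\tau p)^{\epsilon}\,\big(2\pi\mathrm i\,\Gamma(k+1)\big)^l}\int\Omega\,dz_1\cdots dz_l,\qquad \Omega=\frac{\prod_{a}\varphi(z_a)^kz_a^{-\gamma}}{\Delta(z)^{2k}}, \tag{3.1}$$

with one variable on each path. We take the branch that is real at the midpoints of the paths, and positive there, for real $p$. The exponent $\epsilon$ is $0$ in the real case with $n$ odd, and $1$ otherwise. In the complex case, the $2^n$ corners of the domain select one root from each pair, so they correspond to the rank-minimizing solutions.

Parametrize the paths linearly in height or angle by $t_a\in[-1,1]$. The integrand is then $\prod(1-t_a^2)^k$ times an analytic function. So $I_p$ is real analytic in generic $\varphi$ and holomorphic in $p$.

In Lemmas 4–7, $p$ is real and $p>\max(n,4)$. Let $\alpha_1,\dots,\alpha_d$ be the roots of $\varphi$. The derivatives $\partial_i=\partial/\partial\alpha_i$ act on local holomorphic extensions. We consider the equations

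$$\alpha_i\partial_i^2f=(k-\gamma)\partial_if+k\sum_{j\ne i}\frac{\alpha_i\partial_if-\alpha_j\partial_jf}{\alpha_i-\alpha_j},\qquad i=1,\dots,d. \tag{3.2}$$

**Lemma 4.** *The function $f_p$ satisfies (3.2) at generic $\varphi$.*

**Proof.** For the moment let all coefficients $\varphi_0,\dots,\varphi_d$ vary, and write $\langle m,\varphi\rangle=\sum m_j\varphi_j$. Writing $\langle m,\varphi_F\rangle$ as $\operatorname{tr}ZF$, we find that the Laplace transform of $f_p$ is

$$\hat f=H_0^{-p}\ \text{ (complex case)},\qquad \hat f=(H_0H_1)^{-p/2}\ \text{ (real case)}. \tag{3.3}$$

Here $H_0=\det(m_{i+j})$ and $H_1=\det(m_{i+j+1})$, $i,j\ge0$, have the largest sizes that $m_0,\dots,m_d$ allow.

Let $r$ be a polynomial of degree at most $d$ with $r(0)=0$. Define coefficients $b_{ij}$ and a vector field $X$ by

$$\frac{r(z)\varphi(w)-r(w)\varphi(z)}{z-w}=\sum b_{ij}(\varphi)z^iw^j,\qquad \langle X(m),\varphi\rangle=\sum b_{ij}(\varphi)m_im_j .$$

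We claim that

$$\operatorname{div}X=2\langle m,r'\rangle,\qquad X\log H_0=\langle m,r'\rangle,\qquad X\log H_1=\langle m,r'-r/z\rangle. \tag{3.4}$$

For $r=z^e$, the derivative $\partial X_j/\partial m_j$ is $2m_{e-1}$ if $j<e$ and zero otherwise. This gives the first identity.

For a determinant of size $s$ we have $d\le2s$, and the identity involves only $m_0,\dots,m_{2s-1}$. So it suffices to check it for $m_j=\sum_{a=1}^sw_az_a^j$. There the determinant is $\Delta(z)^2\prod w_a$ for $H_0$, and $\Delta(z)^2\prod w_az_a$ for $H_1$. The field $X$ is induced by

$$\dot z_a=-w_ar(z_a),\qquad \frac{\dot w_a}{w_a}=w_ar'(z_a)+2\sum_{c\ne a}\frac{w_cr(z_c)}{z_c-z_a}.$$

The double sums cancel in the logarithmic derivative, and (3.4) follows.

Hence $-\operatorname{div}(\hat fX)=\langle m,kr'-\gamma r/z\rangle\hat f$. By injectivity of the Laplace transform,

$$\sum b_{ij}(\varphi)\frac{\partial^2f_p}{\partial\varphi_i\partial\varphi_j}=\nabla_{kr'-\gamma r/z}\,f_p, \tag{3.5}$$

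where $\nabla_g$ is the derivative in the direction $g$. By Lemma 3 this holds pointwise at generic $\varphi$. By linearity it holds for complex $r$.

At a given point put $g_i=\varphi/(z-\alpha_i)$ and take $r=zg_i$. The quotient defining $b_{ij}$ becomes $-\alpha_ig_i(z)g_i(w)$. Since $\varphi$ is affine in $\alpha_i$ with derivative $-g_i$, the left side of (3.5) is $-\alpha_i\partial_i^2f_p$. On the right, use

$$r'=g_i+\sum_{j\ne i}\frac{\alpha_ig_i-\alpha_jg_j}{\alpha_i-\alpha_j}.$$

This gives (3.2). ∎

**Lemma 5.** *The function $I_p$ satisfies (3.2).*

**Proof.** Put $e_a=(\alpha_i-z_a)^{-1}$. The left side of (3.2) minus the right side, applied to $\Omega$, is $\Omega$ times

$$k^2\alpha_i\Big(\sum_a e_a\Big)^2-k\alpha_i\sum_a e_a^2-k(k-\gamma)\sum_a e_a-k^2\sum_a\sum_{j\ne i}\frac{z_ae_a}{z_a-\alpha_j}.$$

Using $z_ae_a=\alpha_ie_a-1$ and $e_a-e_c=(z_a-z_c)e_ae_c$, we see that the result equals

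$$-k\sum_a\frac{\partial}{\partial z_a}(z_ae_a\Omega).$$

The integrand $\Omega$ vanishes to order $k>2$ at the endpoints. So neither differentiation under the integral nor integration of this divergence produces boundary terms. ∎

The equations have many solutions. The next lemma supplies the data that select one.

**Lemma 6.** *Both $f=f_p$ and $f=I_p$ have the following properties.*

*(a) Let $\varphi=((z-\xi)^2+\beta^2)\psi$ with $\psi$ generic. Let $\xi$ be real, positive in the real case, and on none of the paths of $\psi$. For small $\beta>0$ we have $f(\varphi)=\beta^{2k+1}h$, where $h$ is analytic in $\sqrt\beta$, $\xi$ and $\psi$ up to $\beta=0$, and*

$$h|_{\beta=0}=\frac{2^{2k}\,\Gamma(k+1)}{\pi\,\Gamma(2k+2)}\,\xi^{-\gamma}\psi(\xi)^kf(\psi). \tag{3.6}$$

*(b) In the real case let $\varphi=\prod(z+a_i)$ with $0<a_1<\dots<a_n$. For small $y_i=(a_i/a_{i+1})^{1/4}$, the function $f$ is $\prod a_i^{ik/2}$ times a convergent power series in $y$ with constant term $\Gamma(p/2)^{-n-1}$.*

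**Proof.** (a) For $I_p$, replace the short path by its chord $z_1=\xi+\mathrm i\beta t$. Then $\varphi(z_1)=\beta^2(1-t^2)\psi(z_1)$. For $a>1$, the quotient $\varphi(z_a)/(z_a-z_1)^2$ is $\psi(z_a)$ times an analytic factor that equals $1$ at $\beta=0$. Integrating $(1-t^2)^k$ gives (3.6).

For $f_p$ we use (2.3). The matrix $R$ is analytic in $\sqrt\beta$. At $\beta=0$ it is the direct sum of an identity block and the matrix belonging to $\psi$. The factor in front of $J$ is $\beta^{2k+1}$ times an analytic function.

In the complex case $\lambda_1=\beta-\mathrm i\xi$ and $q=k+1$. To leading order,

$$\frac{f_p(\varphi)}{f_p(\psi)}\sim\frac{\psi(\xi)^{k+1}(2\beta)^{2k+2}}{2\pi\cdot2\beta\,\psi(\xi)}\cdot\frac{\Gamma(k+1)}{\Gamma(2k+2)}.$$

In the real case $\lambda_{1,2}=\delta\pm\mathrm i\omega$, with $\xi=\omega^2-\delta^2$, $\beta=2\delta\omega$ and $2q=k+1$. So

$$\frac{f_p(\varphi)}{f_p(\psi)}\sim\frac{(2\omega\psi(\xi))^{k+1}(2\delta)^{2k+2}}{\pi\cdot8\omega^2\delta\,\psi(\xi)}\cdot\frac{2^{k+1}\Gamma(k+1)}{\Gamma(2k+2)}.$$

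Both agree with (3.6).

(b) Here $\lambda_i=\sqrt{a_i}$, so $R$ is analytic in $y$ and equals the identity at $y=0$. Formula (2.3) gives the stated form, with constant term

$$\frac1{\Gamma(p/2)}\left(\frac{2^k\,\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k+1)}\right)^n=\Gamma(p/2)^{-n-1}.$$

In $I_p$ put $z_j=a_{2j-1}e^{\mathrm it_j}$. The roots of smaller modulus contribute $z_j^{(2j-2)k}$, which cancels against the leading term of $\Delta^{2k}$. Up to factors that are analytic in $y$ and equal to $1$ at $y=0$, the $j$th variable contributes

$$a_{2j-1}^{k/2}\prod_{i\ge2j}a_i^k\cdot\frac1{2\pi\Gamma(k+1)}\int_{-\pi}^{\pi}\Big(2\cos\frac t2\Big)^kdt=\frac{a_{2j-1}^{k/2}\prod_{i\ge2j}a_i^k}{\Gamma(p/2)^2}.$$

Multiply these and use $2l+\epsilon=n+1$. ∎

**Lemma 7.** *We have $f_p=I_p$ at every generic $\varphi$.*

**Proof.** We use induction on $n$. For $n=0$, both sides equal $1/\Gamma(\tau p)$.

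Suppose that $\varphi$ has a nonreal pair $\alpha_{1,2}=\xi\pm\mathrm i\beta$. We can shrink its path towards the midpoint without leaving the generic set. By analyticity it therefore suffices to treat small $\beta$, with $\xi\neq 0$. If $f_p-I_p$ does not vanish identically there, Lemma 6(a) and the induction hypothesis show that its expansion starts with $\beta^\sigma h_0(\xi,\psi)$, where $\sigma>2k+1$ and $h_0\not\equiv0$. Insert this in (3.2) for $i=1$, using $\partial_{1,2}=\frac12(\partial_\xi\mp\mathrm i\partial_\beta)$. The coefficient of $\beta^{\sigma-2}$ gives

$$\xi\,\sigma(\sigma-1-2k)\,h_0=0,$$

a contradiction.

The remaining possibility is the real case with all roots negative. These generic polynomials form a connected set, so we may use Lemma 6(b). If $f_p-I_p\not\equiv0$, choose a term $\prod a_i^{\sigma_i}$ of its expansion with least total degree in $y$. This degree is positive. Hence the first index $i$ with $\sigma_i\ne ik/2$ has $\sigma_i>ik/2$.

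Multiply (3.2) by $\alpha_i$. At $y=0$, the quotient $a_i/(a_i-a_j)$ is $1$ for $j<i$ and $0$ for $j>i$. Comparing coefficients of the chosen term gives

$$\sigma_i(\sigma_i-k/2)=k\sum_{j<i}(\sigma_i-\sigma_j).$$

Since $\sigma_j=jk/2$ for $j<i$, this reads $(\sigma_i-ik/2)(\sigma_i-(i-1)k/2)=0$. That is again a contradiction. ∎

For integer $k$, the poles of $\Omega$ can be removed one pair of variables at a time. Put $\mathcal D=(z-w)^{-1}(\partial_z-\partial_w)$. If $G$ is symmetric and holomorphic, then so is $\mathcal DG$, because $(\partial_z-\partial_w)G$ is antisymmetric.

**Lemma 8.** *Let $k\ge1$ be an integer. Let $G(z,w)$ be analytic along a product of two disjoint paths, and vanish to order $k$ when either variable is at an endpoint. Then*

$$\iint\frac{G\,dz\,dw}{(z-w)^{2k}}=\prod_{j=1}^k\frac1{4j-2}\iint\mathcal D^kG\,dz\,dw .$$

**Proof.** Use $(\partial_z-\partial_w)(z-w)^{1-2j}=-(4j-2)(z-w)^{-2j}$ and integrate by parts, for $j=k,\dots,1$. Each step lowers the order of vanishing at the endpoints by at most one, so there are no boundary terms. ∎

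## 4. Main results

The standing assumptions and the normalization (1.3) remain in force. By Lemma 2, the results also describe the reduced form of any controllable problem with $\operatorname{rank}W=1$.

**Theorem 1.** *In both the complex and the real case, and for every real $p>1$, we have $f_p=I_p$ on the generic set. In particular, for generic data,*

$$\operatorname{vol}\mathcal K=(2\tau)^nM_{n+1}(p)\,I_p(\varphi),\qquad p=n+1/\tau .$$

**Theorem 2.** *In the complex case, let $-\beta_j+\mathrm i\xi_j$ be the optimal poles. For each integer $p\ge2$ there is a homogeneous polynomial $Q_p(\xi,\beta)$ of degree $(p-2)n(n-1)$, with rational coefficients and even in each $\beta_j$, such that on the generic set*

$$f_p=\pi^{-n}(\beta_1\cdots\beta_n)^{2p-3}Q_p(\xi,\beta).$$

*For $n\ge1$, and with no genericity assumption,*

$$\operatorname{vol}\mathcal K=2^n\pi^{n(n-1)/2}\Big(\prod_{j=1}^nj!\Big)(\beta_1\cdots\beta_n)^{2n-1}Q_{n+1}(\xi,\beta). \tag{4.1}$$

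**Theorem 3.** *In the real case, let $p\ge2$ be an integer, and let $\rho_a,\theta_a$ describe the paths. On each component of the generic set, $f_p\prod_a\rho_a^{k/2}$ is a polynomial in the $\rho_a$, the negative roots that carry no path, and the quantities $\cos(\theta_a/2)$, $\sin(\theta_a/2)$ and $\theta_a$. If $p$ is odd, the angles occur only through their sines and cosines. For $p=n+2$, this describes $\operatorname{vol}\mathcal K$.*

**Proof of Theorem 1.** Extend $I_p$ to positive multiples of generic polynomials by the homogeneity of $f_p$. Pair both with a test function supported in this open set. The results are holomorphic for $\operatorname{Re}p>1$, and they agree for large real $p$ by Lemma 7. So they agree throughout. The volume formula is (2.2). ∎

**Proof of Theorem 2.** The roots of $\varphi$ are $\xi_j\pm\mathrm i\beta_j$. Put $z_j=\xi_j+\mathrm i\beta_jt_j$ in (3.1). This gives the asserted form of $f_p$, with

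$$Q_p=\frac{1}{(k+1)!\,(2\,k!)^n}\int_{[-1,1]^n}\prod_j(1-t_j^2)^k\;\frac{\prod_{i\ne j}\big((z_i-\xi_j)^2+\beta_j^2\big)^k}{\Delta(z)^{2k}}\,dt. \tag{4.2}$$

This expression is even in each $\beta_j$ and homogeneous of degree $kn(n-1)$. It is holomorphic near $\beta=0$ for distinct complex $\xi_j$. Its Taylor coefficients in $\beta$ are rational functions of $\xi$ over $\mathbb Q$, with poles at most on the hyperplanes $\xi_i=\xi_j$.

Take a point $\xi^0$ on exactly one of these hyperplanes, and apply Lemma 8 to $z_i,z_j$ in (3.1). The function $(z_i-z_j)^{2k}\Omega$ is symmetric in these two variables and holomorphic near $z=\xi^0$. So $I_p$ extends holomorphically to a neighbourhood of $(\xi,\beta)=(\xi^0,0)$.

The Taylor coefficients therefore have no poles, and are polynomials. By homogeneity, those of order greater than $kn(n-1)$ vanish. Thus $Q_p$ agrees with one polynomial for small $\beta$, and by analyticity on the whole generic set.

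Formula (4.1) follows from (2.2) for generic data. By Lemma 1 and the Brunn–Minkowski inequality, $(\operatorname{vol}\mathcal K)^{1/n^2}$ is concave in $\varphi$. It is therefore continuous on the open set of positive monic $\varphi$, which extends (4.1) to that set. Finally, if some $\beta_j=0$, every $K\in\mathcal K$ satisfies the nontrivial affine condition $F(K)v_n(\mathrm i\xi_j)=0$. Both sides of (4.1) then vanish. ∎

**Proof of Theorem 3.** Put $z_a=\rho_ae^{\mathrm it_a}$. Up to a constant, $f_p\prod\rho_a^{k/2}$ equals

$$H(\rho)=\int\Delta(z)^{-2k}\prod_a\varphi(z_a)^ke^{-\mathrm ikt_a/2}\,dt,\qquad |t_a|\le\theta_a .$$

Fix the angles and the roots that carry no path. Let the $\rho_a$ be complex, with the other roots moving as $\rho_ae^{\pm\mathrm i\theta_a}$. Then $H$ is holomorphic wherever the $|\rho_a|$ are nonzero and distinct.

Apply Lemma 8 to $z_a,z_c$. Since

$$\mathcal D\big((zw)^{-\gamma}G\big)=(zw)^{-\gamma}\big(\mathcal DG+\gamma G/(zw)\big),$$

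we obtain an expression for $H$ with no pole at $z_a=z_c$. It is valid on both sides of $|\rho_a|=|\rho_c|$. So $H$ is holomorphic on the subset of $(\mathbb C\setminus\{0\})^l$ where at most one pair of moduli coincide. This is a connected Reinhardt domain, so $H$ has a single Laurent expansion.

We may compute this expansion by expanding $\Delta^{-2k}$ in any ordering of the moduli. When $|\rho_a|$ is smallest, only nonnegative powers of $\rho_a$ occur. When it is largest, the powers are bounded above. Hence $H$ is a polynomial in $\rho$, with a degree bound depending only on $n$ and $k$.

Each coefficient is a finite sum of products of coefficients of $\varphi$ and integrals $\int_{-\theta_a}^{\theta_a}e^{\mathrm i(j-k/2)t}dt$, $j\in\mathbb Z$. These have the asserted form. A bare angle arises only if $j=k/2$, which requires $k$ to be even. ∎

The proofs give finite procedures for computing the answers. For $p=2$ we obtain $f_2=\prod(\beta_j/\pi)$ in the complex case and $f_2=\prod(\theta_a/\pi)$ in the real case. Expanding (4.2) to second order for $n=2$, $p=3$ gives (1.4). In the real case with $n=2$, Theorem 1 gives

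$$\operatorname{vol}\mathcal K=\begin{cases}\frac{\pi^2}{2}\,a_1a_2(a_1+a_2),&\varphi=(z+a_1)(z+a_2),\\[3pt] \pi\rho^3\big(\sin\theta-\tfrac13\sin^3\theta-\theta\cos\theta\big),&\varphi=z^2-2\rho z\cos\theta+\rho^2.\end{cases}$$

Theorem 1 also covers the ordinary Gram spectrahedron of a generic positive polynomial of degree $2n\ge 2$. This is the set of real $G\ge0$ with $v_n(z)^TGv_n(z)=\varphi(z)$. As a function of $\varphi$, its volume has Laplace transform proportional to $H_0^{-(n+2)/2}$. By (3.3), the volume is a constant multiple of the complex-case $I_{n/2+1}$. For even $n$ it is therefore a polynomial in the roots.

Theorem 2 does not extend to two inputs. Take $\dot x=u$ in $\mathbb C^2$ with running cost $\lambda_1^2|x_1|^2+\lambda_2^2|x_2|^2+\|u\|^2$, where $\lambda_j>0$. Put $h=4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$. The substitution (2.4), with $B=I$ and $A_+=-\operatorname{diag}(\lambda_j)$, gives

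$$\operatorname{vol}\mathcal K=16\lambda_1^2\lambda_2^2\,h\int_{S>0}\big((1+S_{11})(1+S_{22})-h|S_{12}|^2\big)^{-4}dS .$$

Integrate over $S_{12}$ and $S_{22}$, and put $t=S_{11}/(1+S_{11})$. The integral becomes $\frac\pi6\int_0^1t(1-t)(1-ht)^{-1}dt$. Hence

$$\operatorname{vol}\mathcal K=\frac\pi6(\lambda_1+\lambda_2)^4\Big(h-\frac{h^2}2+(1-h)\log(1-h)\Big),$$

which is not algebraic in the poles.

## 5. Conclusions

For a controllable single-input regular problem, the optimal poles give the size of every rank level above the minimal one, through an integral in at most $n$ variables that can be evaluated in finite terms. Below full rank, size here means the measure induced by the factors $(C_K\ D_K)$. We have not computed the Euclidean areas of those boundary strata.

The main open case is $\operatorname{rank}W\ge2$. The substitution (2.4) is still available for regular problems, but the last example shows that logarithms enter. It would be interesting to know whether polylogarithms always suffice for the Hermitian volume.
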